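\documentclass{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lap}{\mathrm{Lap}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Eigenvalue Distribution of the Laplacian on\\ $k$-wise Independent Random Complexes}
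\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong showed that the empirical eigenvalue distribution of the standardized up Laplacian of the Linial--Meshulam complex $Y_{q+1}(n,p)$ tends to a Gaussian--semicircle law. We show that no fixed order of independence among the faces is enough for this. For fixed $q\ge0$ and $p\in(0,1)$ and every $k$, we construct $k$-wise independent complexes of asymptotically full entropy whose eigenvalue distribution stays at Kolmogorov distance at least $c/k$ from that law. We prove a matching upper bound $C/k$ for all $k$-wise independent complexes of asymptotically full entropy. Without the entropy assumption we obtain the upper bound $C/\sqrt k$. Hence the law holds in probability for all $k(n)$-wise independent complexes if and only if $k(n)\to\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}

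The Linial--Meshulam complex $Y_{q+1}(n,p)$ \cite{LM,MW} is the basic higher-dimensional version of the Erd\H{o}s--R\'enyi graph. It has $n$ vertices and all faces of dimension at most $q$, and its $(q+1)$-faces are selected by independent coin tosses with success probability $p$.

Its limiting spectra are known. The centered adjacency matrix obeys the semicircle law, by Knowles and Rosenthal \cite{KR}. The Laplacian also feels the fluctuations of the degrees. For $q=0$ its limit is the free convolution of a Gaussian law and a semicircle law, by Bryc, Dembo and Jiang \cite{BDJ} and Ding and Jiang \cite{DJ}. Dong \cite{Dong} recently treated every fixed $q$ and $p$. The empirical eigenvalue distribution (EED) of the standardized up Laplacian $W_n$ converges almost surely to
\[
\mu_{\lap}=\mathcal N(0,\eta_2)\boxplus\SC\bigl((q+1)\eta_2\bigr),\qquad \eta_2=p(1-p).
\]

Limit laws for random matrices often need far less than full independence. For matrices with independent rows drawn from a linear code, $4$-wise independence within each row already gives the Marchenko--Pastur law \cite{XX}. Alon and Nussboim \cite{AN} studied random graphs with $k$-wise independent edges. Soloveychik, Xiang and Tarokh \cite{SXT} used moments to bound the distance to the semicircle law for sign matrices with $k$-wise independent entries. On the other hand, no fixed order of independence implies the central limit theorem \cite{BP}. For a sum of $k$-wise independent fair bits, the worst error has order $k^{-1/2}$, up to logarithmic factors \cite{BGP,DGJSV}. The law $\mu_{\lap}$ has both a random matrix component and a central limit component, so it is natural to ask which behaviour it follows.

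In this paper we study this question for fixed $q$ and $p$. We weaken independence in two standard ways. The first is $k$-wise independence. The second is \emph{full entropy}: the entropy of the complex is a $1-o(1)$ fraction of that of $Y_{q+1}(n,p)$.

Our first result is a counterexample that has both properties. For every $k$, its EED stays at Kolmogorov distance at least $c/k$ from $\mu_{\lap}$, with probability tending to one. Our second result shows that no complex with both properties does worse, apart from the constant. Thus, as $n\to\infty$ with $k$ fixed,
\[
\boxed{\ \text{$k$-wise independence and full entropy:}\quad\text{worst distance to }\mu_{\lap}\ \asymp\ 1/k.\ }
\]
Both bounds appear to be new even for graphs. Without the entropy assumption, matching moments gives the upper bound $C/\sqrt k$. This suffices to show that $k(n)\to\infty$ is exactly the order of independence that Dong's limit law requires. We do not determine the worst distance in this larger class, where a gap between $1/k$ and $1/\sqrt k$ remains.

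The rate $1/k$ is the square of the rate for sums of bits, for the following heuristic reason. A $k$-wise independent complex can modulate its degree distribution at wavelength $k^{-1/2}$. Free convolution with a semicircle law smooths on a scale proportional to the local density, and so erases the modulation in the bulk. The modulation survives only in the Gaussian tails, where the density has dropped to $k^{-1/2}$. There one wavelength carries mass $1/k$.

Several of our tools are borrowed. The correction of low-order moments by duality and hypercontractivity follows O'Donnell and Zhao \cite{OZ}. Oscillating laws with Gaussian low moments are familiar from \cite{DKS}. We also use the cumulant expansion of \cite{KKP}, a vector Dyson equation of the kind studied in \cite{AEK}, and the concentration method of Guionnet and Zeitouni \cite{GZ}.

Section~\ref{sec:pre} sets up the models and the transforms, and Section~\ref{sec:main} states the results. Section~\ref{sec:comp} shows that under full entropy the spectrum is controlled by the degrees. Section~\ref{sec:constr} builds the counterexample, and Sections~\ref{sec:lower} and~\ref{sec:upper} complete the proofs.

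\section{Preliminary}\label{sec:pre}

Throughout, $q\ge0$ and $p\in(0,1)$ are fixed and $s=q+1$. Unless we say otherwise, positive constants $c,C$ depend only on $q$ and $p$.

\subsection{Random complexes with limited independence}

Let $\Delta_j$ be the set of $(j+1)$-element subsets of $\{1,\dots,n\}$, with $\Delta_{-1}=\{\emptyset\}$, and let $N=|\Delta_q|$. The letters $\rho,\sigma,\tau$ denote elements of $\Delta_{q-1},\Delta_q,\Delta_{q+1}$ respectively. Put $\St(\sigma)=\{\tau:\tau\supset\sigma\}$. We often use the fact that
\begin{equation}\label{eq:star}
|\St(\sigma)\cap\St(\sigma')|\le1\qquad(\sigma\ne\sigma').
\end{equation}

A \emph{random complex} is a law $\QQ_n$ for the face indicators $\xi\in\{0,1\}^{\Delta_{q+1}}$ under which each $\xi_\tau$ is $\operatorname{Bernoulli}(p)$. The product law $\PP_n$ is $Y_{q+1}(n,p)$.

\begin{definition}
The complex $\QQ_n$ is \emph{$k$-wise independent} if any $k$ or fewer of the $\xi_\tau$ are independent. A sequence $(\QQ_n)$ has \emph{full entropy} if the relative entropy satisfies $\KL(\QQ_n\|\PP_n)=o(n^{q+2})$.
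\end{definition}

Since the one-face marginals agree, $\KL(\QQ_n\|\PP_n)$ is the entropy of $\PP_n$ minus that of $\QQ_n$. The entropy of $\PP_n$ has order $n^{q+2}$.

Let $b_\tau\in\RR^{\Delta_q}$ be the boundary of $\tau$. It has entries $\pm1$ on the $q+2$ faces of $\tau$ and $0$ elsewhere. The standardized up Laplacian is
\[
W_n=n^{-1/2}\sum_\tau(\xi_\tau-p)\,b_\tau b_\tau^\top .
\]
As in \cite{Dong}, $\mu_{W_n}$ is its EED on the span of the $b_\tau$, which has dimension $\binom{n-1}{q+1}=(1-s/n)N$. Let $J_\tau$ be the off-diagonal part of $b_\tau b_\tau^\top$, and set
\[
x_\tau=\frac{\xi_\tau-p}{\sqrt{\eta_2n}},\qquad d_\sigma=\sum_{\tau\supset\sigma}x_\tau,\qquad D=\operatorname{diag}(d_\sigma),\qquad X=\sum_\tau x_\tau J_\tau .
\]
Then $W_n/\sqrt{\eta_2}=D+X$. We write $\mu_n$ for the EED of $D+X$ on all of $\RR^{\Delta_q}$. The degree distribution around $\rho$ is
\[
\nu_\rho=\frac1{n-q}\sum_{\sigma\supset\rho}\delta_{d_\sigma}.
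\]

\subsection{Random matrix theory}

Let $\gamma=\mathcal N(0,1)$, with density $\phi$, and let $\mu_*=\gamma\boxplus\SC(s)$. The Kolmogorov distance $d_K$ is the supremum distance between distribution functions. It is invariant under scaling, so
\[
\bigl|d_K(\mu_{W_n},\mu_{\lap})-d_K(\mu_n,\mu_*)\bigr|\le s/n .
\]
We therefore work with $\mu_n$ and $\mu_*$ in all proofs.

For a sequence of complex random variables $Z_n$, put
\[
\|Z_n\|_*=\inf\{a>0:\ \Pr(|Z_n|>a)\to0\}.
\]
This quantity satisfies the triangle inequality. When $Z_n$ depends on a face $\rho$ or $\sigma$, the probability includes a uniform choice of that face, independent of $\xi$.

We use two results from \cite[Theorem 3.1, Propositions 4.1 and 4.2]{Dong}. Under $\PP_n$, each moment of $\mu_n$ converges in $L^2$ to the corresponding moment of $\mu_*$. The $2r$-th moment of $\mu_*$ is a sum of $(2r-1)!!$ terms, each at most $(q+2)^r$.

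\begin{lemma}\label{lem:mom}
If the $\QQ_n$ are $k$-wise independent and $j\le k/2$, then in probability
\[
\int u^j\,d\mu_n\to\int u^j\,d\mu_*,\qquad \int u^j\,d\nu_\rho\to\int u^j\,d\gamma .
\]
\end{lemma}

\begin{proof}
The square of each difference is a polynomial in $\xi$ of degree at most $k$. Its expectation is therefore the same as under $\PP_n$. The first claim follows. Under $\PP_n$ the moments of $d_\sigma$ tend to those of $\gamma$. By \eqref{eq:star}, two different $d_\sigma$ share at most one summand, of size $O(n^{-1/2})$. So the covariance of their $j$-th powers tends to $0$, which gives the second claim.
\end{proof}

The Cauchy transform of a probability measure is $G_\mu(z)=\int(z-u)^{-1}d\mu(u)$, for $\Im z>0$. Integration by parts gives
\begin{equation}\label{eq:GK}
|G_\mu(z)-G_{\mu'}(z)|\le\pi\,d_K(\mu,\mu')/\Im z .
\end{equation}
In the other direction we use a form of Pleijel's formula \cite{Pl}.

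\begin{lemma}\label{lem:pleijel}
For $E\in\RR$ and $\kappa_0>0$, and with $\Gamma(\kappa)=|G_\mu(E+i\kappa)-G_{\mu'}(E+i\kappa)|$,
\[
\bigl|\mu(-\infty,E]-\mu'(-\infty,E]\bigr|\le\int_{\kappa_0}^\infty\Gamma(\kappa)\,d\kappa+2\kappa_0\Gamma(\kappa_0)+2\kappa_0|\Im G_{\mu'}(E+i\kappa_0)| .
\]
\end{lemma}

\begin{proof}
Put $t=(E-u)/\kappa_0$. Then
\[
\Bigl|1_{\{u\le E\}}-\frac12-\frac1\pi\arctan t-\frac1\pi\,\frac t{1+t^2}\Bigr|=\frac2\pi\int_{|t|}^\infty\frac{dw}{(1+w^2)^2}\le\frac1{1+t^2}.
\]
Moreover $\arctan t=\int_{\kappa_0}^\infty\Re(E+i\kappa-u)^{-1}d\kappa$ and $\kappa_0(E+i\kappa_0-u)^{-1}=(t-i)/(1+t^2)$. Integrate against $\mu$ and $\mu'$ and subtract.
\end{proof}

\subsection{Free convolution with a semicircle law}

For any probability measure $\nu$ and $\Im z>0$, the value $g=G_{\nu\boxplus\SC(s)}(z)$ is the unique solution with $\Im g<0$ of
\begin{equation}\label{eq:sub}
g=G_\nu(\omega),\qquad \omega=z-sg ;
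\end{equation}
see \cite{Bi}. We always write $\kappa=\Im z$ and $y=\Im\omega$, so that $s|\Im g|=y-\kappa$. Since
\[
|g|^2\le\int|\omega-u|^{-2}d\nu=|\Im g|/y\le1/s,
\]
we have $\kappa\le y\le\kappa+\sqrt s$. In particular $\mu_*$ has a bounded density.

For the Gaussian law, $G_\gamma(\zeta)=-i\int_0^\infty e^{i\zeta t-t^2/2}dt$. Differentiating, and then integrating by parts, gives
\begin{equation}\label{eq:gauss}
|G_\gamma'(\zeta)|\le\min(1,C/|\zeta|)\quad(\Im\zeta\ge0).
\end{equation}
On the real line, $\Im G_\gamma(x)=-\pi\phi(x)$.

\section{Main Results}\label{sec:main}

\subsection{The counterexample}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $q\ge0$ and $p\in(0,1)$. There is $c>0$ such that for every $k\ge1$ there are random complexes $\QQ_n$, defined for all large $n$, with the following properties.
\begin{enumerate}
\item[(i)] If a family of $(q+1)$-faces has at most $k$ members containing any one $q$-face, then its indicators are independent. In particular, $\QQ_n$ is $k$-wise independent.
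\item[(ii)] $\KL(\QQ_n\|\PP_n)\le\binom n{q+1}\log2$. In particular, $(\QQ_n)$ has full entropy.
\item[(iii)] With probability tending to one, $d_K(\mu_{W_n},\mu_{\lap})\ge c/k$.
\end{enumerate}
\end{theorem}

Property (i) applies to families of any size. Every subcomplex of maximum degree at most $k$ is thus present with exactly its Linial--Meshulam probability.

\begin{example}
For $q=0$ the construction is as follows. First toss independent coins for the edges joining vertices of equal parity. Then each even vertex $v$ independently chooses its edges to the odd vertices. It uses the product law reweighted by $1+\frac12\cos(\lambda d_v)$, with $\lambda\asymp\sqrt k$, up to a correction that is exponentially small in $k$.
\end{example}

\subsection{Optimality}

\begin{theorem}[Upper bounds]\label{thm:upper}
Fix $q\ge0$ and $p\in(0,1)$. There is $C>0$ such that the following holds for every fixed $k\ge1$ and every sequence $(\QQ_n)$ of $k$-wise independent complexes.
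\begin{enumerate}
\item[(i)] With probability tending to one, $d_K(\mu_{W_n},\mu_{\lap})\le C/\sqrt k$.
\item[(ii)] If $(\QQ_n)$ has full entropy, then with probability tending to one,
\[
\boxed{\,d_K(\mu_{W_n},\mu_{\lap})\le C/k.\,}
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $q\ge0$ and $p\in(0,1)$, and let $k(n)\ge1$. Then $\mu_{W_n}\to\mu_{\lap}$ weakly in probability for every sequence of $k(n)$-wise independent complexes if and only if $k(n)\to\infty$.
\end{corollary}

\begin{proof}
Since $\mu_{\lap}$ has no atoms, weak convergence to it is the same as convergence in $d_K$. If $k(n)\to\infty$, apply Theorem~\ref{thm:upper}(i) for each fixed $k$. Otherwise $k(n)$ is bounded along a subsequence, and we use Theorem~\ref{thm:lower} along it.
\end{proof}

\section{Proof of the distance bounds}

\subsection{Comparison with a free convolution}\label{sec:comp}

Both the lower bound and the matching upper bound rest on the following statement.

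\begin{proposition}[Comparison]\label{prop:comp}
Let $(\QQ_n)$ have full entropy. Let $\nu$ be a probability measure, and define $g,\omega,y$ by \eqref{eq:sub}. Fix $E\in\RR$ and $\kappa_0>0$. Suppose that for every $z=E+i\kappa$ with $\kappa\ge\kappa_0$,
\begin{equation}\label{eq:hyp}
\|G_{\nu_\rho}(\omega)-g\|_*\le\varepsilon(z)\le\frac{\kappa^2}{16\,s\,y}.
\end{equation}
Then for every such $z$,
\[
\|G_{\mu_n}(z)-g\|_*\le2\varepsilon(z)\,y/\kappa .
\]
\end{proposition}

We first separate the diagonal from the rest of the matrix. Given a real diagonal matrix $D=\operatorname{diag}(d_\sigma)$, define
\[
m_\sigma=\EE_{\PP_n}\bigl[(z-D-X)^{-1}_{\sigma\sigma}\bigr],\qquad M_\rho=\frac1{n-q}\sum_{\sigma\supset\rho}m_\sigma,\qquad S_\sigma=\sum_{\rho\subset\sigma}M_\rho .
\]
In this expectation $D$ is held fixed and only $X$ is random. Note that $|m_\sigma|\le1/\kappa$ and $\Im m_\sigma<0$, and that $S_\sigma$ has $s$ terms. In the next two lemmas, constants may also depend on $z$, but not on $D$.

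\begin{lemma}\label{lem:dyson}
For every real diagonal $D$,
\[
\frac1N\sum_\sigma\bigl|m_\sigma-(z-d_\sigma-S_\sigma)^{-1}\bigr|\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $R=(z-D-X)^{-1}$. It is symmetric, with $\|R\|\le1/\kappa$, so $\sum_\beta|R_{\alpha\beta}|^2\le\kappa^{-2}$ for each $\alpha$. Here $\alpha,\beta$ denote $q$-faces.

We first bound the variance of $R_{\sigma\sigma}$. Resampling one $x_\tau$ changes it by some $t=O(n^{-1/2})$, and replaces $R$ by
\[
R'=R+tRJ_\tau R+t^2RJ_\tau R'J_\tau R .
\]
As $J_\tau$ has zero diagonal,
\[
|R'_{\sigma\sigma}-R_{\sigma\sigma}|^2\le\frac Cn\sum_{\substack{\alpha,\beta\subset\tau\\ \alpha\ne\beta}}|R_{\sigma\alpha}|^2|R_{\sigma\beta}|^2+\frac C{n^2}\sum_{\alpha\subset\tau}|R_{\sigma\alpha}|^2 .
\]
A pair $\alpha\ne\beta$ lies in at most one $\tau$, and a single $\alpha$ lies in at most $n$. Summing over $\tau$, the Efron--Stein inequality gives $\operatorname{Var}R_{\sigma\sigma}\le C/n$.

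Next, $(z-d_\sigma)R_{\sigma\sigma}=1+\sum_{\tau\supset\sigma}x_\tau(J_\tau R)_{\sigma\sigma}$. Taylor's formula gives
\[
\EE[x_\tau f(x_\tau)]=n^{-1}\EE f'(x_\tau)+O(n^{-3/2}\|f''\|_\infty).
\]
Since $\partial R/\partial x_\tau=RJ_\tau R$, we obtain
\[
(z-d_\sigma)m_\sigma=1+\frac1n\sum_{\tau\supset\sigma}\EE(J_\tau RJ_\tau R)_{\sigma\sigma}+O(n^{-1/2}).
\]
Expand this matrix product. The terms that involve only diagonal entries of $R$ add up to $\sum_{\alpha\subset\tau,\,\alpha\ne\sigma}R_{\alpha\alpha}R_{\sigma\sigma}$. Every other term contains a factor $R_{\alpha\beta}$ with $\alpha\ne\beta$ faces of $\tau$. Each $\alpha$ has at most $sn$ such neighbours $\beta$. By Cauchy--Schwarz, the contribution of these other terms, averaged in absolute value over $\sigma$, is at most
\[
\frac C{nN}\sum_\tau\sum_{\substack{\alpha,\beta\subset\tau\\ \alpha\ne\beta}}\EE|R_{\alpha\beta}|\le\frac C{nN}\cdot N\,\frac{\sqrt{sn}}\kappa\le Cn^{-1/2}.
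\]

By the variance bound, $\EE[R_{\alpha\alpha}R_{\sigma\sigma}]=m_\alpha m_\sigma+O(n^{-1/2})$. The neighbours of $\sigma$ are the faces $\rho\cup\{v\}$ with $\rho\subset\sigma$ and $v\notin\sigma$. So the sum of $m_\alpha/n$ over them is $S_\sigma+O(1/n)$. Hence
\[
(z-d_\sigma-S_\sigma)m_\sigma=1+e_\sigma,\qquad \frac1N\sum_\sigma|e_\sigma|\le Cn^{-1/2}.
\]
Divide by $z-d_\sigma-S_\sigma$, whose imaginary part is at least $\kappa$.
\end{proof}

From now on we evaluate $m_\sigma$, $M_\rho$ and $S_\sigma$ at the actual degree matrix $D=D(\xi)$, so they are random.

\begin{lemma}\label{lem:conc}
If $(\QQ_n)$ has full entropy, then $G_{\mu_n}(z)-N^{-1}\sum_\sigma m_\sigma\to0$ in probability under $\QQ_n$.
\end{lemma}

\begin{proof}
For fixed $D$, put $F_D(\xi)=N^{-1}\tr(z-D-X(\xi))^{-1}$. The real and imaginary parts of $u\mapsto(z-u)^{-1}$ have integrable second derivatives. Each is therefore a difference of two convex Lipschitz functions.

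If $f$ is convex and Lipschitz, then $H\mapsto N^{-1}\tr f(H)$ is convex on symmetric matrices. Its Lipschitz constant in the Frobenius norm is at most $\|f'\|_\infty N^{-1/2}$; see \cite{GZ}. By \eqref{eq:star} the $J_\tau$ have disjoint supports, so $\xi\mapsto X(\xi)$ is $Cn^{-1/2}$-Lipschitz. Talagrand's inequality \cite{Ta} for convex Lipschitz functions of independent bounded variables now gives, for $\theta>0$,
\[
\PP_n\bigl(|F_D-\EE_{\PP_n}F_D|>\theta\bigr)\le Ce^{-c\theta^2nN}.
\]

The matrix $D(\xi)$ takes at most $(n+1)^N$ values. Let $\Omega$ be the union of the above events over these values. For large $n$ we have $\PP_n(\Omega)\le e^{-c\theta^2nN/2}$. The entropy inequality gives
\[
\QQ_n(\Omega)\le\frac{\KL(\QQ_n\|\PP_n)+\log2}{\log(1/\PP_n(\Omega))}\to0,
\]
because $nN\asymp n^{q+2}$. Outside $\Omega$, take $D=D(\xi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
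Let $\Lambda(z)=\|M_\rho-g\|_*$. The functions $M_\rho$ and $g$ are $\kappa_0^{-2}$-Lipschitz on the ray, so $\Lambda$ is continuous there. Also $\Lambda\le2/\kappa$.

Suppose that $s\Lambda\le\kappa/4$ at some point of the ray, and take $a\in(s\Lambda,\kappa)$. A uniform face $\rho$ of a uniform $\sigma$ is uniform. So $|S_\sigma-sg|\le a$ with probability tending to one. When this holds,
\[
\Bigl|\frac1{z-d_\sigma-S_\sigma}-\frac1{\omega-d_\sigma}\Bigr|\le\frac a{1-a/y}\cdot\frac1{|\omega-d_\sigma|^2}.
\]
The left side is always at most $2/\kappa$. Average over $\sigma\supset\rho$. The exceptional $\sigma$, and the errors from Lemma~\ref{lem:dyson}, contribute terms that tend to $0$ in probability. Hence
\[
|M_\rho-G_{\nu_\rho}(\omega)|\le\frac a{y-a}\,|\Im G_{\nu_\rho}(\omega)|+o(1)\quad\text{in probability}.
\]
Use \eqref{eq:hyp} and $s|\Im g|=y-\kappa$, and let $a\downarrow s\Lambda$. Since $s\varepsilon\le\kappa/16$, we get
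\[
\Lambda\le\varepsilon+\Lambda\,\frac{y-\kappa+s\varepsilon}{y-s\Lambda}\le\varepsilon+\Lambda\Bigl(1-\frac\kappa{2y}\Bigr).
\]
Thus $\Lambda\le2\varepsilon y/\kappa\le\kappa/(8s)$.

The continuous function $s\Lambda/\kappa$ therefore takes no value in $(\frac18,\frac14]$, and it tends to $0$ as $\kappa\to\infty$. So it is at most $\frac18$ on the whole ray, and $\Lambda\le2\varepsilon y/\kappa$ there. Finally, the average of the $m_\sigma$ equals the average of the uniformly bounded variables $M_\rho$. Lemma~\ref{lem:conc} completes the proof.
\end{proof}

\begin{remark}
The same proof works with $D=0$, $\nu=\delta_0$ and $\varepsilon=0$. So the EED of $X$ tends to $\SC(s)$ in probability for every sequence of full entropy. In particular, the centered adjacency matrix of our counterexample still obeys the semicircle law.
\end{remark}

\subsection{Construction of the complex}\label{sec:constr}

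We may assume $k\ge2$. Put
\[
\ell=q+2,\qquad\lambda=\sqrt{A_1k},\qquad\delta=e^{-\lambda^2/(16\ell)},
\]
where $A_1$ is a sufficiently large constant depending only on $q$ and $p$. Define the probability measure
\begin{equation}\label{eq:nu}
d\nu(u)=\Bigl(1+\frac{\cos\lambda u-e^{-\lambda^2/2}}{2\ell}\Bigr)\phi(u)\,du .
\end{equation}
Note that $\nu\le2\gamma$.

\begin{proposition}[Modulated degrees]\label{prop:constr}
There are complexes $\QQ_n$ satisfying (i) and (ii) of Theorem~\ref{thm:lower} such that, for every bounded continuous $f:\RR\to\mathbb C$,
\[
\Bigl\|\int f\,d\nu_\rho-\int f\,d\nu\Bigr\|_*\le\delta\|f\|_\infty .
\]
\end{proposition}

Call $\sigma$ \emph{active} if the sum of its vertices is divisible by $\ell$. For active $\sigma$, define the block
\[
\BB_\sigma=\bigl\{\sigma\cup\{v\}:\ v\not\equiv u\ (\mathrm{mod}\ \ell)\text{ for all }u\in\sigma\bigr\}\subset\St(\sigma).
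\]
We record three facts.
\begin{itemize}
\item Since $\sigma$ has only $\ell-1$ vertices, $|\BB_\sigma|\ge\lfloor n/\ell\rfloor$.
\item The other $q$-faces of $\sigma\cup\{v\}\in\BB_\sigma$ have vertex sums congruent to $v-u\not\equiv0$. So $\BB_\sigma$ is disjoint from $\St(\sigma')$ for every other active $\sigma'$.
\item For each $\rho$, the proportion of active faces among those containing $\rho$ is $1/\ell+O(1/n)$.
\end{itemize}

\begin{lemma}\label{lem:h}
For large $n$ and each active $\sigma$, there is a real function $h_\sigma$ of $(\xi_\tau)_{\tau\in\St(\sigma)}$ such that
\[
\bigl|h_\sigma-\tfrac12\cos(\lambda d_\sigma)\bigr|\le\delta
\]
and the following holds. For each fixed value of the variables outside $\BB_\sigma$, the function $h_\sigma$ is orthogonal under the product law to all polynomials of degree at most $k$ in the variables of $\BB_\sigma$.
\end{lemma}

\begin{proof}
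Fix the variables in $\St(\sigma)\setminus\BB_\sigma$. Expand $e^{i\lambda d_\sigma}$ in the orthonormal basis of products of the variables $\sqrt n\,x_\tau$, $\tau\in\BB_\sigma$. Each factor $e^{i\lambda x_\tau}$ has modulus one and variance
\[
w=2\eta_2\bigl(1-\cos(\lambda/\sqrt{\eta_2n})\bigr)\sim\lambda^2/n .
\]
So the squared $L^2$ norm of the part of degree at most $k$ equals
\[
\Pr\bigl(\operatorname{Bin}(|\BB_\sigma|,w)\le k\bigr)\le2^k(1-w/2)^{|\BB_\sigma|}\le2^ke^{-\lambda^2/(4\ell)}
\]
for large $n$.

By hypercontractivity, there is $K=K(p)$ such that $\|P\|_2\le K^k\|P\|_1$ for all polynomials $P$ of degree at most $k$ in independent $\operatorname{Bernoulli}(p)$ variables \cite[Chapter 10]{OD}. For real $P$ of this kind,
\[
\bigl|\EE[\tfrac12\cos(\lambda d_\sigma)P]\bigr|\le(\sqrt2K)^ke^{-\lambda^2/(8\ell)}\|P\|_1\le\delta\|P\|_1,
\]
provided $A_1\ge16\ell\log(\sqrt2K)$. By the Hahn--Banach theorem, this functional of $P$ is represented by a function bounded by $\delta$. Subtract that function from $\frac12\cos(\lambda d_\sigma)$.
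\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constr}]
Put $h_\sigma=0$ for inactive $\sigma$. We may assume $\delta\le\frac12$, so that $|h_\sigma|\le1$. Define
\[
\frac{d\QQ_n}{d\PP_n}=\prod_\sigma(1+h_\sigma).
\]
Each $h_\sigma$ involves no block other than $\BB_\sigma$, and has mean zero over that block. So $\QQ_n$ is a probability measure, and the variables outside the blocks have the product law. Given those variables, the blocks are independent. By Lemma~\ref{lem:h}, each block is conditionally $k$-wise independent with $\operatorname{Bernoulli}(p)$ marginals.

Hence any family with at most $k$ members in each block has the product law. This proves (i). The density is at most $2^N$, which proves (ii).

Let $\sigma\ne\sigma'$, and let $\Phi$ depend only on the variables in $\St(\sigma)\cup\St(\sigma')$. By \eqref{eq:star}, the block of any third face contains at most two of these variables. As $k\ge2$, integrating over that block removes its factor from the density. Therefore
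\begin{equation}\label{eq:two}
\EE_{\QQ_n}\Phi=\EE_{\PP_n}\bigl[\Phi\,(1+h_\sigma)(1+h_{\sigma'})\bigr].
\end{equation}
In the same way, $\EE_{\QQ_n}f(d_\sigma)=\EE_{\PP_n}[f(d_\sigma)(1+h_\sigma)]$. The central limit theorem and the proportion of active faces then give, uniformly in $\rho$,
\[
\Bigl|\EE_{\QQ_n}\int f\,d\nu_\rho-\int f\,d\nu\Bigr|\le\frac{2\delta+e^{-\lambda^2/2}}{2\ell}\|f\|_\infty+o(1)\le\delta\|f\|_\infty+o(1).
\]

It remains to bound the variance. Put
\[
Y_\sigma=\bigl(f(d_\sigma)-\EE_{\QQ_n}f(d_\sigma)\bigr)(1+h_\sigma),\qquad \widehat Y_\sigma(\tau)=\EE_{\PP_n}[Y_\sigma\sqrt n\,x_\tau].
\]
Then $Y_\sigma$ has mean zero under $\PP_n$ and depends only on $\St(\sigma)$. Distinct $\sigma,\sigma'\supset\rho$ share only the variable indexed by $\tau=\sigma\cup\sigma'$. By \eqref{eq:two}, the covariance of $f(d_\sigma)$ and $f(d_{\sigma'})$ under $\QQ_n$ thus has modulus $|\widehat Y_\sigma(\tau)\widehat Y_{\sigma'}(\tau)|$.

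For fixed $\sigma$ and $\rho$, different $\sigma'$ give different $\tau$. Bessel's inequality gives $\sum_\tau|\widehat Y_\sigma(\tau)|^2\le16\|f\|_\infty^2$. So the moduli of these covariances sum to at most $16n\|f\|^2_\infty$, and $\int f\,d\nu_\rho$ has variance $O(\|f\|_\infty^2/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\QQ_n$ from Proposition~\ref{prop:constr}. Only (iii) remains. We test the Cauchy transform at a point in the Gaussian tail.

Let $x>0$ solve $\pi\phi(x)=1/(8s\lambda)$, and put $\omega_0=x+i/\lambda$. If $A_1$ is large then so is $x$, and \eqref{eq:gauss} gives
\[
|\Im G_\gamma(\omega_0)|\le\pi\phi(x)+\frac C{\lambda x}\le\frac1{4s\lambda}.
\]
Since $\nu\le2\gamma$, the point $z_0=\omega_0+sG_\nu(\omega_0)$ satisfies
\[
\Im z_0\ge1/(2\lambda).
\]
By uniqueness in \eqref{eq:sub}, the value $g_0=G_{\nu\boxplus\SC(s)}(z_0)$ equals $G_\nu(\omega_0)$.

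The modulation is visible at $\omega_0$. Indeed,
\begin{align*}
\int\frac{\phi(u)\cos\lambda u}{\omega_0-u}\,du&=-\frac i2\int_0^\infty e^{i\omega_0t}\bigl(e^{-(t-\lambda)^2/2}+e^{-(t+\lambda)^2/2}\bigr)dt\\
&=-i\sqrt{\pi/2}\;e^{i\lambda\omega_0-\omega_0^2/2}+O(e^{-\lambda^2/2}).
\end{align*}
In the last step we dropped the second Gaussian and extended the integral of the first to $\RR$. The main term has modulus at least $\pi\phi(x)/e$. So \eqref{eq:nu} gives
\[
|G_\nu(\omega_0)-G_\gamma(\omega_0)|\ge c/\lambda .
\]
Let $g_*=G_{\mu_*}(z_0)$, so that $g_*=G_\gamma(z_0-sg_*)$. As $\omega_0=z_0-sg_0$ and $|G_\gamma'|\le1$,
\begin{equation}\label{eq:gap}
c/\lambda\le|g_0-G_\gamma(z_0-sg_0)|\le(1+s)|g_0-g_*| .
\end{equation}

Now apply Proposition~\ref{prop:comp} to $\nu$ on the vertical ray starting at $z_0$. By Proposition~\ref{prop:constr} with $f(u)=(\omega-u)^{-1}$, we may take $\varepsilon=\delta/y$. Condition \eqref{eq:hyp} holds because $\delta\le1/(64s\lambda^2)$ when $A_1$ is large. Thus
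\[
\|G_{\mu_n}(z_0)-g_0\|_*\le4\delta\lambda .
\]
For large $A_1$ this is much smaller than the bound on $|g_0-g_*|$ from \eqref{eq:gap}. Hence $|G_{\mu_n}(z_0)-g_*|\ge c/\lambda$ with probability tending to one. By \eqref{eq:GK}, on that event
\[
d_K(\mu_n,\mu_*)\ge\frac{c}{2\pi\lambda^2}=\frac{c}{2\pi A_1k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Write $\widehat\nu$ for the characteristic function of $\nu$. The next lemma has the factor $|\Im G_\gamma(\omega)|$ in its main term. This factor is what lets us reach $1/k$ without a logarithmic loss.

\begin{lemma}\label{lem:band}
Let $\nu$ be a probability measure with $|\widehat\nu(t)-e^{-t^2/2}|\le\delta$ for $|t|\le T$. Let $\omega=x+iy$ with $Ty\ge1$. Then, with an absolute constant $C_1$,
\[
|G_\nu(\omega)-G_\gamma(\omega)|\le C_1(Ty)^2e^{-Ty}\,|\Im G_\gamma(\omega)|+2\delta T .
\]
\end{lemma}

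\begin{proof}
Consider the Fej\'er kernel
\[
F(u)=\Bigl(\frac{\sin(T(u-x)/2)}{T(u-x)/2}\Bigr)^2=\frac1T\int_{-T}^T\Bigl(1-\frac{|t|}T\Bigr)e^{it(u-x)}dt .
\]
The value $F(\omega)$ is real and at least $1$. Since $Ty\ge1$, it is also at least an absolute constant times $e^{Ty}/(Ty)^2$. For real $u$ we have $0\le F(u)\le\min(1,5y^2/|\omega-u|^2)$. Hence
\[
\int F\,d\gamma\le5y|\Im G_\gamma(\omega)|,\qquad\int F\,d\nu\le\int F\,d\gamma+\delta .
\]

The function $\psi(u)=(1-F(u)/F(\omega))/(\omega-u)$ is entire of exponential type at most $T$. On $\RR$ it satisfies $|\psi(u)|\le1/|\omega-u|$, so $\|\psi\|_2^2\le\pi/y$. By the Paley--Wiener theorem and Cauchy--Schwarz,
\[
\psi(u)=\int_{-T}^Te^{itu}a(t)\,dt,\qquad\|a\|_1\le\sqrt{T/y}\le T .
\]
Thus $|\int\psi\,d(\nu-\gamma)|\le\delta T$. Finally $|(\omega-u)^{-1}-\psi(u)|\le F(u)/(yF(\omega))$, and so
\[
|G_\nu(\omega)-G_\gamma(\omega)|\le\delta T+\frac{10y|\Im G_\gamma(\omega)|+\delta}{yF(\omega)} .
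\]
Since $1/y\le T$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As $d_K\le1$, we may assume that $k$ exceeds any given constant. Put $r=\lfloor k/4\rfloor$, so that Lemma~\ref{lem:mom} applies to the moments of order at most $2r$.

\smallskip
\emph{Part (i).} Let $T_1=\frac12\sqrt{r/(q+2)}$. Taylor's formula and the bound on the $2r$-th moment of $\mu_*$ give, for $|t|\le T_1$,
\[
|\widehat\mu_n(t)-\widehat\mu_*(t)|\le2\,\frac{((q+2)t^2/2)^r}{r!}+o(1)|t|\le2\Bigl(\frac e8\Bigr)^r\Bigl(\frac{|t|}{T_1}\Bigr)^{2r}+o(1)|t| .
\]
Here $o(1)$ tends to $0$ in probability, uniformly in $t$. Since $\mu_*$ has a bounded density, Esseen's smoothing inequality \cite[XVI.3]{Fe} gives
\[
d_K(\mu_n,\mu_*)\le\frac1\pi\int_{-T_1}^{T_1}\frac{|\widehat\mu_n(t)-\widehat\mu_*(t)|}{|t|}\,dt+\frac C{T_1}\le\frac C{\sqrt k}+o(1).
\]

\smallskip
\emph{Part (ii).} Put $T=\frac12\sqrt r$ and, from here on, $\delta=2^{1-r}$. The same Taylor estimate, now for $\nu_\rho$, shows that with probability tending to one
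\[
|\widehat\nu_\rho(t)-e^{-t^2/2}|\le\delta\qquad(|t|\le T).
\]
Fix $E\in\RR$, and define $g,\omega,y$ at $z=E+i\kappa$ by \eqref{eq:sub} with $\nu=\gamma$. Then $g=G_{\mu_*}(z)$ and $|\Im G_\gamma(\omega)|=|\Im g|\le y$. None of the constants below depends on $E$.

Choose $A_2\ge1$ with $A_2^2\ge32sC_1\sup_{t\ge0}t^6e^{-t}$. The product $\kappa y$ is continuous in $\kappa$, and it tends to $0$ as $\kappa\to0$ and to $\infty$ as $\kappa\to\infty$. Let $\kappa_0$ be the largest solution of $\kappa y=A_2/T^2$. For large $k$ we have $\kappa_0\le1$. Since $\kappa\le y\le\kappa+\sqrt s$, for all $\kappa\ge\kappa_0$ we have
\begin{equation}\label{eq:ray}
\kappa y\ge A_2/T^2,\qquad Ty\ge1,\qquad\kappa\ge c/T^2,\qquad y/\kappa\le CT^2 .
\end{equation}

By Lemma~\ref{lem:band}, the first inequality in \eqref{eq:hyp} holds with
\[
\varepsilon=C_1\,y\,(Ty)^2e^{-Ty}+2\delta T .
\]
By the choice of $A_2$ and \eqref{eq:ray}, the first term is at most
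\[
\frac{yA_2^2}{32s(Ty)^4}\le\frac{\kappa^2}{32sy}.
\]
For large $k$ the second term obeys the same bound, because $\kappa^2/y\ge cT^{-4}$ and $\delta$ is exponentially small in $T^2$. So Proposition~\ref{prop:comp} applies.

Write $\Gamma_n(\kappa)=|G_{\mu_n}(z)-g|$. Using $1/\kappa\le T^2y$ and $y\ge\kappa$, we obtain
\[
\|\Gamma_n(\kappa)\|_*\le\frac{2\varepsilon y}\kappa\le\frac{2C_1}T(Ty)^5e^{-Ty}+C\delta T^3\le\frac CTe^{-T\kappa/2}+C\delta T^3 .
\]
The excess of $\Gamma_n(\kappa)$ over this bound is at most $2/\kappa_0$, and it tends to $0$ in probability for each $\kappa$. By dominated convergence,
\[
\Bigl\|\int_{\kappa_0}^{T^2}\Gamma_n(\kappa)\,d\kappa\Bigr\|_*\le\frac C{T^2}+C\delta T^5\le\frac C{T^2}.
\]

For $\kappa\ge T^2$, use $|(z-u)^{-1}-z^{-1}|\le|u|/\kappa^2$. The second moment of $\mu_n$ converges in probability by Lemma~\ref{lem:mom}. So $\|\int_{T^2}^\infty\Gamma_n(\kappa)\,d\kappa\|_*\le C/T^2$ as well.

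At $\kappa=\kappa_0$, the inequality $2\varepsilon y/\kappa\le\kappa/(8s)$ gives
\[
\kappa_0\|\Gamma_n(\kappa_0)\|_*\le\kappa_0^2\le A_2/T^2,\qquad\kappa_0|\Im g|\le\kappa_0y=A_2/T^2 .
\]
Lemma~\ref{lem:pleijel} now yields, for every $E$,
\[
\bigl\|\mu_n(-\infty,E]-\mu_*(-\infty,E]\bigr\|_*\le C/T^2\le C/k .
\]

Apply this at the finitely many points $E_j$ with $\mu_*(-\infty,E_j]=j/k$, for $1\le j<k$. Distribution functions are monotone, so $\|d_K(\mu_n,\mu_*)\|_*\le(C+1)/k$. Enlarging $C$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, Universality for general Wigner-type matrices, \emph{Probab. Theory Related Fields} 169 (2017).

\bibitem{AN} N. Alon and A. Nussboim, $k$-wise independent random graphs, \emph{FOCS} 2008.

\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich and R. Peled, On $k$-wise independent distributions and Boolean functions, arXiv:1201.3261.

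\bibitem{Bi} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997).

\bibitem{BP} R. Bradley and A. Pruss, A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem, \emph{Stochastic Process. Appl.} 119 (2009).

\bibitem{BDJ} W. Bryc, A. Dembo and T. Jiang, Spectral measure of large random Hankel, Markov and Toeplitz matrices, \emph{Ann. Probab.} 34 (2006).

\bibitem{DGJSV} I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola, Bounded independence fools halfspaces, \emph{SIAM J. Comput.} 39 (2010).

\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, \emph{FOCS} 2017.

\bibitem{DJ} X. Ding and T. Jiang, Spectral distributions of adjacency and Laplacian matrices of random graphs, \emph{Ann. Appl. Probab.} 20 (2010).

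\bibitem{Dong} R. Dong, Eigenvalue distribution of the Laplacian on random complexes, arXiv:2609.31919.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{GZ} A. Guionnet and O. Zeitouni, Concentration of the spectral measure for large matrices, \emph{Electron. Commun. Probab.} 5 (2000).

\bibitem{KKP} A. Khorunzhy, B. Khoruzhenko and L. Pastur, Asymptotic properties of large random matrices with independent entries, \emph{J. Math. Phys.} 37 (1996).

\bibitem{KR} A. Knowles and R. Rosenthal, Eigenvalue confinement and spectral gap for random simplicial complexes, \emph{Random Structures Algorithms} 51 (2017).

\bibitem{LM} N. Linial and R. Meshulam, Homological connectivity of random 2-complexes, \emph{Combinatorica} 26 (2006).

\bibitem{MW} R. Meshulam and N. Wallach, Homological connectivity of random $k$-dimensional complexes, \emph{Random Structures Algorithms} 34 (2009).

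\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{OZ} R. O'Donnell and Y. Zhao, On closeness to $k$-wise uniformity, \emph{APPROX/RANDOM} 2018.

\bibitem{Pl} \AA. Pleijel, On a theorem by P. Malliavin, \emph{Israel J. Math.} 1 (1963).

\bibitem{SXT} I. Soloveychik, Y. Xiang and V. Tarokh, Pseudo-Wigner matrices, \emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{Ta} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995).

\bibitem{XX} J. Xia and M. Xiong, On a question of Babadi and Tarokh, \emph{IEEE Trans. Inform. Theory} 60 (2014).

\end{thebibliography}

\end{document}
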